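\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\TT}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}

\title{Overparameterization Does Not Remove Spurious Local Minima in Gaussian Mixture and Kernel Discrepancy Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the fitting of a mixture with $K$ components by a model with $N$ components whose locations and weights are both learned. The objective is either the population negative log-likelihood of a Gaussian location mixture or a maximum mean discrepancy (MMD) with a smooth kernel. We ask whether a large enough $N$ removes all spurious local minima, and show that it does not. There is an explicit target with nine components in the plane such that, at every large bandwidth, each objective has a spurious local minimum of the same value for all $N\geq 9$. Moreover, in every dimension $d\geq 2$ and at every bandwidth, minima that persist for all large $N$ occur for an open and dense set of targets. They capture the EM algorithm and the MMD gradient flow from neighborhoods that do not shrink with $N$, and in high dimension their likelihood can be arbitrarily bad. The restriction $d\geq2$ is sharp for the likelihood: on the line, $N\geq K$ makes every local minimum global. The proofs use a large bandwidth expansion to reduce the question to the construction of certain polynomials of degree five.
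\end{abstract}

\section{Introduction}

Many methods of unsupervised learning represent a distribution by finitely many weighted points and improve these points by local search. The EM algorithm for Gaussian mixtures is one example. Particle descent on the maximum mean discrepancy (MMD), used in quantization and generative modeling, is another \cite{AKSG}. The objectives are convex in the measure but not in the locations of the points, so local search may stop at a poor solution. The usual remedy is overparameterization, which means fitting many more components than the data are believed to contain.

Let $P$ be a compactly supported probability measure on $\RR^d$, called the target, and let $h>0$ be a bandwidth. Write $\varphi_h$ for the density of $N(0,h^2I)$ and $p_\nu=\varphi_h*\nu$ for the Gaussian mixture with mixing measure $\nu$. Given unlimited data from $p_P$, maximum likelihood minimizes
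\begin{equation}\label{KL}
F_P(\nu)=\int p_P(t)\log\frac{p_P(t)}{p_\nu(t)}\,dt .
\end{equation}
MMD fitting with a kernel profile $G$, for instance $G(t)=e^{-t}$, minimizes
\begin{equation}\label{MMD}
F_P(\nu)=\frac12\iint G\left(\frac{|x-y|^2}{2h^2}\right)d(\nu-P)(x)\,d(\nu-P)(y).
\end{equation}

\begin{definition}
The $N$-component problem for either objective is
\begin{equation}\label{problem}
\min\left\{F_P\Big(\sum_{i=1}^N w_i\delta_{x_i}\Big):\ x_i\in\RR^d,\ w_i\geq0,\ \sum_{i=1}^Nw_i=1\right\}.
\end{equation}
A local minimizer $(w,x)$ is spurious if it is not a global minimizer.
\end{definition}

When $P$ has $K$ atoms and $N\geq K$, the global minimum is zero. Srebro \cite{Srebro} asked whether the likelihood has spurious local optima when $N=K$ and all weights are frozen at $1/K$. Jin, Zhang, Balakrishnan, Wainwright and Jordan \cite{Jin} showed that it does, already for $K=3$ on the line. Their example leaves open whether additional parameters repair the landscape, and there is considerable evidence that they help. Dasgupta and Schulman \cite{DS} start a variant of EM with more than $K$ centers. Xu, Hsu and Maleki \cite{XHM} proved that learning the weights removes the failure of EM for a symmetric pair of components. Overparameterized gradient EM converges globally when the target is a single Gaussian \cite{XFD}, and from a random start when the target is well separated \cite{ZXFD}. With a continuum of particles and evolving weights, the limits of suitably initialized gradient flows are global minimizers \cite{CB,YWR}.

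The closest work is that of Logarajah, Knoblauch and Sharrock \cite{LKS} on MMD. They show that $N\geq K$ excludes spurious local minima when the constraints on the weights are relaxed and the kernel is extended totally positive, which is a property of kernels on the real line. For the Gaussian kernel and weights in the simplex they give two finite thresholds on $N$. Beyond the first, all local minima lie below a prescribed error. Beyond the second, which concerns finitely supported targets, all local minima are global.

This leads to the following question: {\it does every finite mixture in $\RR^d$ admit a number $N$ for which (\ref{problem}) has global minimum zero and no spurious local minimum?} We are not aware of an earlier counterexample for either objective. We answer the question in the negative for every $d\geq2$. The values of our spurious minima do not depend on $N$, so neither kind of threshold can exist in these dimensions. For the likelihood on the line we give a positive answer, with the smallest possible number $N=K$.

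\section{Main Results on Spurious Local Minima}\label{results}

We assume that the profile in (\ref{MMD}) has the form
\begin{equation}\label{assumpG}
G(t)=\int_0^\infty e^{-st}\,d\tau(s),\qquad \int_0^\infty s^6\,d\tau(s)<\infty,
\end{equation}
where $\tau$ is a probability measure on $(0,\infty)$. Gaussian and inverse multiquadric kernels are of this form. A statement about $F_P$ applies to both objectives unless one is named. The probability measures on a set $B$ are denoted by $\PP(B)$ and carry the weak topology. Measures have compact support, except in the statements about the MMD gradient flow.

Both objectives have a first variation of the same form. Put
$$
k_\nu(x,y)=\int\frac{\varphi_h(t-x)\varphi_h(t-y)}{p_\nu(t)}\,dt\ \hbox{ for (\ref{KL})},\qquad
k_\nu(x,y)=G\left(\frac{|x-y|^2}{2h^2}\right)\ \hbox{ for (\ref{MMD})},
$$
and define the {\it witness function} of the pair $(\nu,P)$ by
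\begin{equation}\label{witness}
f_\nu(x)=\int k_\nu(x,y)\,d(\nu-P)(y).
\end{equation}
For the likelihood, $f_\nu=1-\varphi_h*(p_P/p_\nu)$ is the negative of Lindsay's gradient function \cite{Lindsay}, and $\int f_\nu\,d\nu=0$.

\begin{definition}
A finitely supported probability measure $\mu$ is a trap for $P$ if $f_\mu$ takes the same value at all atoms of $\mu$, and at each atom $\nabla f_\mu=0$ and $\nabla^2f_\mu$ is positive definite.
\end{definition}

A trap differs from $P$, because $f_P=0$. Our first result describes the effect of a trap on problem (\ref{problem}) and on two standard algorithms. The population EM step for (\ref{KL}) at $\nu=\sum_iw_i\delta_{x_i}$ is
\begin{equation}\label{EM}
w_i\mapsto w_i\big(1-f_\nu(x_i)\big),\qquad x_i\mapsto M_\nu(x_i),\qquad M_\nu(x):=x+h^2\nabla\log\big(1-f_\nu(x)\big).
\end{equation}
The gradient flow $(\nu_t)_{t\geq0}$ of (\ref{MMD}) moves each point $x$ with velocity $-\nabla f_{\nu_t}(x)$; see \cite{AKSG}. When $\nu_0$ is uniform on $N$ points, this is particle descent in continuous time. Neither algorithm ever increases $F_P$. All results of this section are proved in Section \ref{proofs}.

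\begin{theorem}\label{effects}
Let $\mu$ be a trap for $P$ with $n$ atoms. Then $F_P(\mu)>0$ and the following hold.

(a) For every $N\geq n$, each parameter $(w,x)$ with positive weights that represents $\mu$ is a local minimizer of (\ref{problem}).

(b) If the weights are frozen at $1/N$, then for all large $N$ there is a local minimizer with value at least $F_P(\mu)$.

(c) For the likelihood, there are a neighborhood $U$ of the support of $\mu$ and a number $\gamma>0$, both independent of $N$, such that EM started at any finite mixture $\nu\in\PP(U)$ with $F_P(\nu)\leq F_P(\mu)+\gamma$ never reaches a value below $F_P(\mu)$.

(d) For MMD, there is a neighborhood of $\mu$ in $\PP(\RR^d)$ such that the gradient flow started in it satisfies $F_P(\nu_t)\geq F_P(\mu)/2$ for all $t\geq0$.
\end{theorem}

The infimum of (\ref{problem}) tends to zero as $N\to\infty$, with or without frozen weights. Hence the minimizers in (a) and (b) are spurious for all large $N$. The neighborhood in (d) contains measures with smooth, everywhere positive densities. With probability tending to one, it also contains the empirical measure of $N$ independent draws from such a density.

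The main task is to show that traps exist. Identify $\RR^2$ with $\mathbb C$. For real $r\neq0$ let $\triangle_r$ be the uniform measure on the three points $r,\ re^{2\pi\mathrm i/3},\ re^{4\pi\mathrm i/3}$. Set
\begin{equation}\label{nodes}
(y_1,\ldots,y_5)=\left(-14,\,-4,\,-\tfrac72,\,3,\,\tfrac72\right),\qquad
v_j=\frac{y_j-84}{y_j^2\prod_{i\neq j}(y_j-y_i)} .
\end{equation}
The signs of $v_1,\ldots,v_5$ are $-,+,-,+,-$, and their sum is zero by Lemma \ref{moments} below. So we obtain two probability measures,
\begin{equation}\label{example}
P_0=\frac{|v_1|\triangle_{-14}+|v_3|\triangle_{-7/2}+|v_5|\triangle_{7/2}}{v_2+v_4},\qquad
\mu_0=\frac{v_2\triangle_{-4}+v_4\triangle_{3}}{v_2+v_4}.
\end{equation}

\begin{theorem}\label{nine}
For all sufficiently large $h$, the nine-point target $P_0$ has a trap $\mu_h$ with six atoms, and $\mu_h\to\mu_0$ as $h\to\infty$. In particular, for every $N\geq9$, problem (\ref{problem}) has global minimum zero and a local minimum of value $F_{P_0}(\mu_h)>0$.
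\end{theorem}

Traps do not depend on the symmetry of this example, and they occur at any prescribed bandwidth.

\begin{theorem}\label{generic}
Let $d\geq2$ and $h>0$, and let $B\subset\RR^d$ be a closed ball. The targets that have a trap form an open and dense subset of $\PP(B)$. The targets that have infinitely many traps contain a dense $G_\delta$ set.
\end{theorem}

\begin{remark}
Uniform measures on finite sets are dense in $\PP(B)$. So every target can be approximated by equally weighted finite mixtures that have traps. The same is true of targets with smooth densities.
\end{remark}

The proof of Theorem \ref{nine} gives $F_{P_0}(\mu_h)=O(h^{-10})$, so that trap is close to optimal in value. In high dimension a trap can be a very poor fit.

\begin{corollary}\label{bad}
For the likelihood and every $C>1$, there are a dimension $d$, a bandwidth $h$ and a finitely supported target $P$ with a trap $\mu$ such that $F_P(\mu)>C$ and the total variation distance between $p_\mu$ and $p_P$ exceeds $1-1/C$.
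\end{corollary}

The line behaves differently.

\begin{theorem}\label{line}
Consider the likelihood with $d=1$ and any $h>0$. No target has a trap. If $P$ has $K$ atoms and $N\geq K$, every local minimizer of (\ref{problem}) represents $P$.
\end{theorem}

\begin{remark}
By Theorem \ref{line}, the one-dimensional example of \cite{Jin} has no spurious local minimum once the weights are learned. The theorem is a likelihood counterpart of the threshold $N\geq K$ in \cite{LKS}. Its proof uses the classical counting of sign changes \cite{Karlin}, which was applied to gradient functions of mixtures in \cite{LR}.
\end{remark}

\section{Technical Difficulties in Overparameterized Fitting and Novelties}\label{difficulties}

A positive definite Hessian of the witness means that splitting a component does not pay. This criterion goes back to Fukumizu, Akaho and Amari \cite{FAA}; see also \cite{LWW}. It is easy to meet in a misspecified model, for example when the data are less dispersed than a single component. In our setting $P$ is a positive measure, and this works against the criterion. For the likelihood with $\mu=\delta_0$, for instance, the witness $f_\mu(x)=1-\int e^{x\cdot y/h^2}dP(y)$ is concave. A trap must therefore come from the interaction of several atoms. We have to control all $N$ at once, find a possible shape for the witness, and realize that shape with a positive target. We take these three difficulties in turn.

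\subsection{A barrier that does not depend on the number of components}

The first difficulty is removed by working with measures instead of parameters.

\begin{lemma}\label{basic}
(a) The derivative of $s\mapsto F_P(\nu+s(\nu'-\nu))$ at $s=0$ is $\int f_\nu\,d(\nu'-\nu)$, and
\begin{equation}\label{convex}
F_P(\nu')\geq F_P(\nu)+\int f_\nu\,d(\nu'-\nu),
\end{equation}
with equality only if $\nu'=\nu$. The gradient of the objective in (\ref{problem}) with respect to $x_i$ is $w_i\nabla f_\nu(x_i)$.

(b) For measures supported in a fixed ball, $F_P(\nu)$ is jointly continuous in $(\nu,P)$, and $\partial_x^\alpha\partial_y^\beta k_\nu(x,y)$ is jointly continuous in $(\nu,x,y)$ when $|\alpha|,|\beta|\leq6$. Consequently the witness depends continuously on $(\nu,P)$ in the $C^6$ norm on any bounded set.
\end{lemma}

\begin{proof}
By scaling we take $h=1$ and write $\varphi=\varphi_1$. If $\nu$ is supported in the ball of radius $R$ about the origin, then
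$$\varphi(t)e^{-R|t|-R^2/2}\leq p_\nu(t)\leq\varphi(t)e^{R|t|}.$$
For the likelihood, all integrands in question and their derivatives are therefore dominated by $C\varphi(t)e^{C|t|}$. This gives the derivative formulas and (b). Inequality (\ref{convex}) follows from $-\log u\geq1-u$ with $u=p_{\nu'}/p_\nu$. Equality forces $p_{\nu'}=p_\nu$, and hence $\nu'=\nu$.

For MMD, assumption (\ref{assumpG}) gives $k_\nu(x,y)=\int e^{\mathrm it\cdot(x-y)}d\Lambda(t)$ with $\Lambda=\int N(0,sI)\,d\tau(s)$. This measure has a positive density and a finite twelfth moment, which gives (b). The objective is quadratic, so the derivative formulas are immediate. The two sides of (\ref{convex}) differ by $\frac12\int|\widehat{\nu'}-\widehat\nu|^2d\Lambda$, where hats denote characteristic functions. This vanishes only if $\nu'=\nu$.
\end{proof}

\begin{lemma}\label{barrier}
Let $\mu$ be a trap for $P$ with atoms $x_1,\ldots,x_n$. Let $B_i$ be the closed ball of radius $r$ about $x_i$, and $U=\bigcup_iB_i$. For every sufficiently small $r>0$, the balls are disjoint and $f=f_\mu$ satisfies
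\begin{equation}\label{inward}
\nabla^2f\succ0\ \hbox{ on } U,\qquad (x-x_i)\cdot\nabla f(x)>0\ \hbox{ for } x\in\partial B_i,\ 1\leq i\leq n .
\end{equation}
Moreover, $\mu$ is the unique minimizer of $F_P$ on $\PP(U)$, and $F_P(\mu)>0$.

Suppose further that $P_m\to P$ with supports in a fixed ball, that $\nu_m\in\PP(U)$, and that $\limsup_mF_{P_m}(\nu_m)\leq F_P(\mu)$. Then $\nu_m\to\mu$, and the witness of $(\nu_m,P_m)$ tends to $f_\mu$ in $C^2(U)$. In particular it satisfies (\ref{inward}) for large $m$.
\end{lemma}

\begin{proof}
The first part of (\ref{inward}) holds by continuity, and the second follows from it because $\nabla f_\mu(x_i)=0$. Thus $f_\mu$ attains its minimum over $U$ at every atom of $\mu$. It follows that $\int f_\mu\,d(\nu-\mu)\geq0$ for $\nu\in\PP(U)$, and (\ref{convex}) shows that $\mu$ is the unique minimizer. Inequality (\ref{convex}) with $\nu=P$ and $\nu'=\mu$ gives $F_P(\mu)>0$.

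The space $\PP(U)$ is compact. By Lemma \ref{basic}(b), each limit point of $(\nu_m)$ minimizes $F_P$ on it, and so equals $\mu$. The same lemma gives the convergence of the witnesses.
\end{proof}

As a consequence, traps survive small changes of the target.

\begin{lemma}\label{open}
Let $\mu$ be a trap for $P$, and let $P_m\to P$ with supports in a fixed ball. For large $m$ there are traps $\mu_m$ for $P_m$, and they satisfy $F_{P_m}(\mu_m)\to F_P(\mu)$.
\end{lemma}

\begin{proof}
Let $\mu_m$ minimize $F_{P_m}$ on $\PP(U)$, and let $f_m$ be the witness of $(\mu_m,P_m)$. Since $F_{P_m}(\mu_m)\leq F_{P_m}(\mu)\to F_P(\mu)$, Lemma \ref{barrier} applies. For large $m$, therefore, $\mu_m$ charges every $B_i$, and $f_m$ has a unique minimizer on $B_i$, which is interior and has a positive definite Hessian. Optimality in the direction of $\delta_x$ gives $f_m(x)\geq\int f_m\,d\mu_m$ for all $x\in U$. So $\mu_m$ is concentrated on the points where $f_m$ attains its minimum over $U$. Its atoms are thus exactly the $n$ minimizers just described, and $f_m$ has the same value at all of them. The convergence of the values follows from $\mu_m\to\mu$.
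\end{proof}

\subsection{Polynomials with local minima of equal depth}

When the bandwidth is large, the witness is close to a polynomial. This polynomial must have local minima of equal depth at the atoms and must fall below that depth elsewhere. We also need the atoms to be spread widely enough for their moments to be perturbed in any direction. Let $\Pi_5$ be the space of real polynomials of degree at most five on $\RR^d$.

\begin{definition}
A finite set $A\subset\RR^d$ and a polynomial $Q\in\Pi_5$ form an admissible pair if

(i) $Q=0$, $\nabla Q=0$ and $\nabla^2Q\succ0$ at every point of $A$;

(ii) no nonzero $q\in\Pi_5$ is nonnegative on $\RR^d$ and vanishes on $A$.
\end{definition}

These conditions are incompatible on the line. There (i) forces $2|A|\leq5$, and then $\prod_{p\in A}(x-p)^2$ violates (ii). The central observation of this paper is that they are compatible in the plane. For $z=x+\mathrm iy$ put
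$$e_0=1,\qquad e_2=|z|^2,\qquad e_3=\operatorname{Re}z^3,\qquad e_4=|z|^4,\qquad e_5=|z|^2\operatorname{Re}z^3 .$$
These form a basis of the polynomials in $\Pi_5$ that are invariant under conjugation and under rotation by $2\pi/3$. Below, {\it invariant} always refers to the group generated by these two maps. Note that $e_i(x,0)=x^i$ and $\int e_i\,d\triangle_r=r^i$.

\begin{lemma}\label{plane}
The support $A_0$ of $\mu_0$ and the polynomial
$$Q_0=e_5+8e_4-11e_3-162e_2+864$$
form an admissible pair in $\RR^2$.
\end{lemma}

\begin{proof}
By invariance it suffices to check (i) at $(3,0)$ and $(-4,0)$. The polynomial is even in $y$, and direct expansion gives
$$Q_0(x,0)=(x-3)^2(x+4)^2(x+6),\qquad \partial_y^2Q_0(x,0)=-4x^3+32x^2+66x-324 .$$
So the value and the gradient vanish at both points. The Hessians are $\mathrm{diag}(882,54)$ and $\mathrm{diag}(196,180)$, respectively.

A nonnegative $q\in\Pi_5$ has degree at most four. By Hilbert's theorem \cite{Hilbert}, a nonnegative polynomial of degree at most four in two variables is a sum of squares of polynomials of degree at most two. If $q$ vanishes on $A_0$, so does each of these. Write one of them as $a+c|z|^2+\operatorname{Re}(bz+b'z^2)$ with $a,c\in\RR$ and $b,b'\in\mathbb C$. At $z=r\zeta$ with $\zeta^3=1$ it equals $a+cr^2+\operatorname{Re}\big((br+\overline{b'}r^2)\zeta\big)$. It vanishes for all three $\zeta$ only if $a+cr^2=0$ and $b+\overline{b'}r=0$. These equations for $r=3$ and $r=-4$ give $a=c=b=b'=0$, which proves (ii).
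\end{proof}

\begin{lemma}\label{alld}
For every $d\geq2$ there is an admissible pair $(A,Q)$ in $\RR^d$ such that the evaluations at the points of $A$ are linearly independent on $\Pi_5$.
\end{lemma}

\begin{proof}
We first pass from an admissible pair $(A,Q)$ in $\RR^d$ to one in $\RR^{d+1}$. Choose $v\neq0$ such that $v\cdot x$ has a unique maximizer $p$ on $A$. Let $H=\nabla^2Q(p)$ and $x_0=p+tH^{-1}v$, and let $L(x)=Q(x_0)+\nabla Q(x_0)\cdot(x-x_0)$. As $t\downarrow0$, we have $\nabla Q(x_0)=tv+O(t^2)$ and
$$L(x_0)=\tfrac12t^2\,v\cdot H^{-1}v+O(t^3),\qquad L(p)=-\tfrac12t^2\,v\cdot H^{-1}v+O(t^3),$$
while $L(p')=t\,v\cdot(p'-p)+O(t^2)$ for the other points $p'\in A$. Fix $t>0$ so small that $L<0$ on $A$, $L(x_0)>0$ and $\nabla^2Q(x_0)\succ0$. Define
$$A'=\big(A\times\{-1,1\}\big)\cup\{(x_0,0)\},\qquad Q'(x,s)=Q(x)-(s^2-1)^2L(x).$$
Then $Q'$ has degree at most five and vanishes on $A'$ together with its gradient. Its Hessian is $\mathrm{diag}(\nabla^2Q(x),-8L(x))$ at $(x,\pm1)$ for $x\in A$, and $\mathrm{diag}(\nabla^2Q(x_0),4L(x_0))$ at $(x_0,0)$. Hence (i) holds.

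Let $q\geq0$ have degree at most five, and so at most four, and let it vanish on $A'$. By (ii) for $A$, it vanishes on the hyperplanes $s=\pm1$. So does $\partial_sq$, because $q\geq0$. Thus $q=c(s^2-1)^2$ for a constant $c$, and $c=q(x_0,0)=0$. This proves (ii) for $A'$.

By Lemma \ref{plane} and induction, admissible pairs exist for all $d\geq2$. If the evaluation at some point of $A$ is a linear combination of the others on $\Pi_5$, we delete that point. This does not change which elements of $\Pi_5$ vanish on $A$, so the pair stays admissible. Repeating the deletion gives independence.
\end{proof}

\subsection{Positive measures with prescribed moments}

The third difficulty is the positivity of the target. The measures in (\ref{example}) are chosen so that their moments agree up to degree four and differ in degree five with the sign that $Q_0$ requires.

\begin{lemma}\label{moments}
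The numbers in (\ref{nodes}) satisfy $\sum_jv_jy_j^i=0$ for $i=0,2,3,4$, and $\sum_jv_jy_j^5=1$. Hence $\int e_i\,d(\mu_0-P_0)=0$ for $i=0,2,3,4$, and $\int e_5\,d(\mu_0-P_0)>0$.
\end{lemma}

\begin{proof}
Let $\omega(y)=\prod_j(y-y_j)$. The rational function $y^{i-2}(y-84)/\omega(y)$ has residue $v_jy_j^i$ at $y_j$. It behaves like $y^{i-6}$ at infinity, so the sum of its residues is $0$ for $i\leq4$ and $1$ for $i=5$. For $i\geq2$ it has no other pole. For $i=0$ its residue at the origin is $(1-84\sum_jy_j^{-1})/\omega(0)$. This is zero because $\sum_jy_j^{-1}=\frac13-\frac14-\frac1{14}=\frac1{84}$.
\end{proof}

Without symmetry we use condition (ii) instead.

\begin{lemma}\label{cone}
Let $(A,Q)$ be admissible, and define $\ell_A\in\Pi_5^*$ by $\ell_A(q)=|A|^{-1}\sum_{p\in A}q(p)$. There is a continuous map $S$ from a neighborhood of $\ell_A$ to the nonnegative measures on a fixed finite subset of $\RR^d$ such that $\int q\,dS(\ell)=\ell(q)$ for all $q\in\Pi_5$.
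\end{lemma}

\begin{proof}
Let $\mathcal C\subset\Pi_5^*$ be the convex cone generated by all point evaluations. If $\ell_A$ were not an interior point of $\mathcal C$, a supporting hyperplane would give a nonzero $q\in\Pi_5$ with $q\geq0$ and $\ell_A(q)\leq0$. This contradicts (ii). So $\ell_A$ is interior to a simplex with vertices in $\mathcal C$. Represent each vertex by a finitely supported nonnegative measure, and let $S(\ell)$ be the combination of these measures given by the barycentric coordinates of $\ell$.
\end{proof}

\section{Large Bandwidth Estimates}\label{estimates}

We now connect the witness with polynomials. Expansion in inverse powers of the bandwidth is a known technique. Hu, Fan, Wu and Zhou \cite{HFWZ} used its leading term to compare a pairwise kernel objective with a variance. Katsevich and Bandeira \cite{KB} and Fan, Sun, Wang and Wu \cite{FSWW} used it to relate the mixture likelihood at high noise to successive moment matching. We need an expansion of the witness with two derivatives, around several centers at once.

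Replacing $h$ by $1$ and shrinking all measures by the factor $\eps=1/h$ leaves $F_P$ unchanged and only rescales the argument of the witness. So we take $h=1$ and study small clusters.

Fix distinct points $z_1,\ldots,z_J\in\RR^d$ and a probability measure $\mu_*=\sum_j\pi_j\delta_{z_j}$ with all $\pi_j>0$. Let $E=(\Pi_5)^J$. For a smooth function $g$, let $\TT g\in E$ be the tuple of Taylor polynomials of degree five at $0$ of the functions $g(z_j+\cdot)$. Define a linear map $\Gamma:E^*\to E$ by
$$\Gamma a=\TT g_a,\qquad g_a(x)=\big\langle a,\TT k_{\mu_*}(x,\cdot)\big\rangle .$$

\begin{lemma}\label{gram}
For every nonzero $a\in E^*$ we have $\langle a,\Gamma a\rangle>0$.
\end{lemma}

\begin{proof}
We have $k_{\mu_*}(x,y)=\int\psi_t(x)\overline{\psi_t(y)}\,d\Lambda(t)$ for a measure $\Lambda$ with a positive density. For MMD, $\psi_t(x)=e^{\mathrm it\cdot x}$ and $\Lambda$ is as in the proof of Lemma \ref{basic}. For the likelihood, $\psi_t(x)=\varphi(t-x)$ and $d\Lambda=dt/p_{\mu_*}(t)$. Thus
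$$\langle a,\Gamma a\rangle=\int|\langle a,\TT\psi_t\rangle|^2\,d\Lambda(t).$$
The function $\langle a,\TT\psi_t\rangle$ equals $\sum_jH_j(t)e^{\mathrm it\cdot z_j}$ in the first case and $\varphi(t)\sum_jH_j(t)e^{t\cdot z_j}$ in the second, with polynomials $H_j$. They are not all zero, because monomials are linearly independent and so are Hermite polynomials. Exponentials with distinct exponents are linearly independent over the polynomials. So this continuous function of $t$ is not identically zero.
\end{proof}

Let $\mu^j$ and $P^j$ be nonnegative measures supported in the ball $\{|x|\leq C_0\}$. Assume that $\mu^j$ has mass $\pi_j$ and that the masses of the $P^j$ add up to one. For $0<\eps\leq1$ put
\begin{equation}\label{clusters}
\mu=\sum_j(z_j+\eps\,\cdot)_\#\mu^j,\qquad P=\sum_j(z_j+\eps\,\cdot)_\#P^j,
\end{equation}
where $\#$ denotes the image measure. Let $f$ be the witness of $(\mu,P)$. Define the rescaled moment difference $a\in E^*$ by
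\begin{equation}\label{defa}
\langle a,q\rangle=\eps^{-5}\sum_j\int q_j(\eps x)\,d(\mu^j-P^j)(x),\qquad q=(q_j)_j\in E,
\end{equation}
and define $T=(T_j)_j\in E$ and the remainders $R_j$ by
\begin{equation}\label{defT}
T=\eps^{-5}\TT f,\qquad \eps^{-10}f(z_j+\eps x)=\eps^{-5}T_j(\eps x)+R_j(x).
\end{equation}

\begin{lemma}\label{flat}
As $\eps\to0$, uniformly over all such measures for which $a$ lies in a fixed bounded set,
$$T=\Gamma a+o(1),\qquad \|R_j\|_{C^2(\{|x|\leq C_0\})}=O(\eps).$$
\end{lemma}

\begin{proof}
Differentiate (\ref{witness}) in $x$, and expand the kernel to degree five in $y$ around each $z_j$. By Lemma \ref{basic}(b), for $|\alpha|\leq6$ and $x$ in a bounded set,
\begin{equation}\label{expand}
\partial^\alpha f(x)=\eps^5\big\langle a,\TT\partial_x^\alpha k_\mu(x,\cdot)\big\rangle+O(\eps^6).
\end{equation}
The measure $\mu$ is obtained from $\mu_*$ by moving mass a distance at most $C_0\eps$. So the derivatives of $k_\mu$ converge uniformly to those of $k_{\mu_*}$, and the first assertion follows.

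By (\ref{expand}), the sixth derivatives of $f$ are $O(\eps^5)$. Those of $x\mapsto\eps^{-10}f(z_j+\eps x)$ are therefore $O(\eps)$. Since $R_j$ is this function minus its Taylor polynomial of degree five, the second assertion follows.
\end{proof}

The error $o(1)$ in $T$ is multiplied by negative powers of $\eps$ in (\ref{defT}), so it cannot be ignored. We will instead solve exactly for the coefficients of $T$, by means of a standard consequence of Brouwer's theorem.

\begin{lemma}\label{brouwer}
Let $\Phi_0$ be a $C^1$ map between spaces of the same finite dimension, with $\Phi_0(u_0)=0$ and $D\Phi_0(u_0)$ invertible. Suppose that continuous maps $\Phi_\eps$ converge to $\Phi_0$ uniformly near $u_0$ as $\eps\to0$. Then for small $\eps$ they have zeros $u_\eps$ with $u_\eps\to u_0$.
\end{lemma}

\begin{proof}
For every small $r>0$, the map $u\mapsto u-D\Phi_0(u_0)^{-1}\Phi_0(u)$ sends the closed ball of radius $r$ about $u_0$ into the concentric ball of radius $r/2$. With $\Phi_\eps$ in place of $\Phi_0(\cdot)$ and $\eps$ small, it sends the larger ball into itself and so has a fixed point there.
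\end{proof}

We can now construct a trap near any finitely supported measure.

\begin{prop}\label{construct}
Let $d\geq2$. There is a constant $C_0$ such that, for all small $\eps$, there are finitely supported probability measures $\mu$ and $P$ of the form (\ref{clusters}) for which $\mu$ is a trap for $P$.
\end{prop}

\begin{proof}
Take $(A,Q)$ from Lemma \ref{alld}. By independence of the evaluations, there are $L_p\in\Pi_5$, $p\in A$, with $L_p(p)=1$ and $L_p=0$ on $A\setminus\{p\}$. Let $\mathbf 1=(1,\ldots,1)\in E$ and $E_0^*=\{a\in E^*:\langle a,\mathbf 1\rangle=0\}$. By Lemma \ref{gram}, the map $\overline\Gamma:E_0^*\to E/\RR\mathbf 1$ induced by $\Gamma$ is injective. It is an isomorphism, since the two spaces have the same dimension.

Our unknowns are $a=(a_j)_j\in E_0^*$, points $x_{jp}\in\RR^d$ and numbers $b_{jp}$, where $1\leq j\leq J$ and $p\in A$. We restrict them by $|a|\leq\delta$, $|x_{jp}-p|\leq\delta$ and $|b_{jp}|\leq1$. Define
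$$Q_j=Q+\sum_{p\in A}b_{jp}L_p,\qquad \mu^j=\frac{\pi_j}{|A|}\sum_{p\in A}\delta_{x_{jp}},\qquad P^j=\pi_jS(\ell_j),$$
where $S$ comes from Lemma \ref{cone} and
$$\ell_j(q)=\frac1{\pi_j}\left(\int q\,d\mu^j-\big\langle a_j,\eps^5q(\cdot/\eps)\big\rangle\right),\qquad q\in\Pi_5 .$$
The coefficients of $\eps^5q(\cdot/\eps)$ are no larger in absolute value than those of $q$. Hence we can fix $\delta>0$, independently of $\eps\leq1$, so that every $\ell_j$ lies in the domain of $S$. All the measures are then nonnegative and supported in a fixed ball. The masses of the $P^j$ add up to one because $\langle a,\mathbf 1\rangle=0$. By construction, the functional (\ref{defa}) is exactly the unknown $a$.

Let $T$ and $R_j$ be given by (\ref{defT}). For a constant $\kappa>0$ to be chosen, consider the equations
\begin{align}
T-\kappa\big(\eps^5Q_j(\cdot/\eps)\big)_j&=0\qquad\hbox{in } E/\RR\mathbf 1,\label{s1}\\
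\nabla(\kappa Q_j+R_j)(x_{jp})&=0\qquad\hbox{for all } j,p,\label{s2}\\
(\kappa Q_j+R_j)(x_{jp})&=0\qquad\hbox{for all } j,p.\label{s3}
\end{align}
There are as many equations as unknowns, and the left sides are continuous in the unknowns by Lemma \ref{basic}(b). Write $q^{\rm top}$ for the homogeneous part of degree five of $q$. By Lemma \ref{flat}, the left sides converge uniformly as $\eps\to0$ to
$$\overline\Gamma a-\kappa(Q_j^{\rm top})_j,\qquad \kappa\nabla Q_j(x_{jp}),\qquad \kappa Q_j(x_{jp}).$$
This limit vanishes at the point
$$x_{jp}=p,\qquad b_{jp}=0,\qquad a=\kappa\,\overline\Gamma^{-1}(Q^{\rm top},\ldots,Q^{\rm top}).$$
Fix $\kappa$ so small that this $a$ satisfies $|a|<\delta$.

The derivative of the limit at this point is invertible. To see this, let $(\dot a,\dot x,\dot b)$ be in its kernel. Since $\nabla Q(p)=0$, the third group of equations gives $\dot b=0$. The second then gives $\nabla^2Q(p)\dot x_{jp}=0$, so $\dot x=0$. The first gives $\overline\Gamma\dot a=0$, so $\dot a=0$. By Lemma \ref{brouwer}, equations (\ref{s1})--(\ref{s3}) have solutions for small $\eps$ that converge to this point.

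For such a solution, (\ref{defT}) and (\ref{s1}) give a constant $\lambda$, the same for all $j$, with
$$\eps^{-10}f(z_j+\eps x)=\lambda+\kappa Q_j(x)+R_j(x).$$
By (\ref{s2}) and (\ref{s3}), the witness has the same value and zero gradient at all atoms $z_j+\eps x_{jp}$ of $\mu$. The Hessian of the right side at $x_{jp}$ tends to $\kappa\nabla^2Q(p)\succ0$. Hence $\mu$ is a trap for small $\eps$.
\end{proof}

\section{Proof of Main Results}\label{proofs}

\begin{proof}[Proof of Theorem \ref{effects}]
Let $x_1,\ldots,x_n$ be the atoms of $\mu$, and take $U=\bigcup_iB_i$ from Lemma \ref{barrier}. That lemma gives $F_P\geq F_P(\mu)>0$ on $\PP(U)$.

(a) All locations of such a parameter are atoms of $\mu$. So every nearby parameter represents a measure in $\PP(U)$.

(b) Choose integers $N_i$ with sum $N$ and $N_i/N\to\mu(\{x_i\})$. Assign $N_i$ components to $B_i$, and minimize over the resulting compact set of locations. The minimizing measure $\nu_N$ satisfies
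$$F_P(\mu)\leq F_P(\nu_N)\leq F_P\Big(\sum_i\frac{N_i}{N}\delta_{x_i}\Big)\longrightarrow F_P(\mu).$$
By Lemma \ref{barrier}, its witness satisfies (\ref{inward}) for large $N$. A component on $\partial B_i$ could then be moved toward $x_i$ with a strict decrease of the objective. So all components are interior, and we have an unconstrained local minimizer.

(c) The point $M_\mu(x)$ is the mean of the density proportional to $t\mapsto\varphi_h(t-x)p_P(t)/p_\mu(t)$. Its Jacobian is $h^{-2}$ times the covariance matrix of this density, and so is positive definite. At an atom of $\mu$ we have $\nabla f_\mu=0$, and also $f_\mu=0$ because $\int f_\mu\,d\mu=0$. By (\ref{EM}), the Jacobian there equals $I-h^2\nabla^2f_\mu(x_i)\prec I$. Its norm is thus less than one, and $M_\mu(x_i)=x_i$. After decreasing $r$, we may assume that $M_\mu$ maps each $B_i$ into its interior.

By the last part of Lemma \ref{barrier}, there is $\gamma>0$ such that $M_\nu(B_i)\subset B_i$ for all $i$ whenever $\nu\in\PP(U)$ and $F_P(\nu)\leq F_P(\mu)+\gamma$. Since EM does not increase $F_P$, it never leaves this set of measures.

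(d) The MMD kernel and its first two derivatives are bounded. Hence $\nu\mapsto F_P(\nu)$ and $\nu\mapsto f_\nu\in C^2(U)$ are Lipschitz in total variation on $\PP(\RR^d)$, and $F_P$ is weakly continuous there. Suppose that
\begin{equation}\label{flowset}
\nu(U)\geq1-\gamma,\qquad F_P(\nu)\leq F_P(\mu)+\gamma .
\end{equation}
The conditional measure $\nu(\cdot\,|\,U)$ is within $\gamma$ of $\nu$ in total variation. Applying Lemma \ref{barrier} to it, we can fix $\gamma>0$ so small that (\ref{flowset}) implies both (\ref{inward}) for $f_\nu$ and $F_P(\nu)\geq F_P(\mu)/2$.

The conditions $\nu_0(\operatorname{int}U)>1-\gamma$ and $F_P(\nu_0)<F_P(\mu)+\gamma$ define an open neighborhood of $\mu$. Start the flow in it. Let $t_*$ be the supremum of the times up to which all trajectories that start in $U$ remain in $U$. Then $\nu_t$ satisfies (\ref{flowset}) for $t<t_*$. If $t_*$ were finite, it would do so at $t_*$ as well, since $U$ is closed. By (\ref{inward}) and continuity in time, the velocity field would then point strictly inward on every $\partial B_i$ during an interval $[t_*,t_*+s]$ with $s>0$. No trajectory could leave $U$ during that interval, which contradicts the definition of $t_*$. So (\ref{flowset}) holds for all $t$.
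\end{proof}

\begin{proof}[Proof of Theorem \ref{nine}]
We use Section \ref{estimates} with $\eps=1/h$, $J=1$, $z_1=0$ and $P^1=P_0$. Now the target is fixed and only the fitted measure varies. We take
$$\mu^1=\mu_\theta=w\triangle_r+(1-w)\triangle_{r'},\qquad\theta=(w,r,r'),$$
with $\theta$ near the parameter $\theta_0$ of $\mu_0$, at which $r=3$ and $r'=-4$.

The measures, the kernels and the witness are invariant. So the functional $a$ in (\ref{defa}) is invariant, and it is determined by the numbers
$$a_i=\langle a,e_i\rangle=\eps^{i-5}\int e_i\,d(\mu_\theta-P_0),\qquad i=0,2,3,4,5,$$
of which $a_0=0$. Likewise $T=\sum_ic_ie_i$. The map $\Gamma$ sends invariant functionals to invariant polynomials. As long as $a$ stays bounded, Lemma \ref{flat} therefore gives
\begin{equation}\label{coeff}
c_i=\sum_{l=2}^5\Gamma_{il}a_l+o(1),\qquad i=2,3,4,5,
\end{equation}
for a fixed matrix $(\Gamma_{il})_{2\leq i,l\leq5}$. This matrix is positive definite by Lemma \ref{gram}.

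For a function $g$ on the plane put
$$D_\theta g=\big(g(r,0)-g(r',0),\ \partial_xg(r,0),\ \partial_xg(r',0)\big).$$
The map $D_{\theta_0}$ is invertible on the span of $e_2,e_3,e_4$. Indeed, an element of its kernel restricts to $c'+c(x-3)^2(x+4)^2$ on the real axis. The coefficient of $x$ in this polynomial is $-24c$ and must vanish. So $c=0$, and then $c'=0$.

The gradient in $\theta$ of $\int e_i\,d\mu_\theta$ is $D_\theta e_i$ with its entries multiplied by $1$, $w$ and $1-w$. Hence $\theta\mapsto(\int e_i\,d\mu_\theta)_{i=2,3,4}$ is a local diffeomorphism at $\theta_0$. By Lemma \ref{moments}, we may thus prescribe $u=(a_2,a_3,a_4)$ freely in any fixed ball when $\eps$ is small. The corresponding $\theta$ is continuous in $u$ and tends to $\theta_0$ uniformly, and
$$a_5\longrightarrow a_5^*:=\int e_5\,d(\mu_0-P_0)>0 .$$

For small $\eps$ there is a unique $(\beta_2,\beta_3,\beta_4)$, continuous in $u$, such that
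\begin{equation}\label{beta}
D_\theta g=0,\qquad\hbox{where}\quad g=\beta_2e_2+\beta_3e_3+\beta_4e_4+c_5e_5+R_1 .
\end{equation}
Since $D_{\theta_0}Q_0=0$, $c_5$ is bounded and $R_1=O(\eps)$ in $C^2$, we have, uniformly in $u$,
\begin{equation}\label{betalimit}
(\beta_2,\beta_3,\beta_4)=c_5\,(-162,-11,8)+o(1).
\end{equation}
We now solve for $u$ the three equations
\begin{equation}\label{three}
c_i-\eps^{5-i}\beta_i=0,\qquad i=2,3,4 .
\end{equation}
By (\ref{coeff}) and (\ref{betalimit}), their left sides converge uniformly on bounded sets to $\sum_{l=2}^4\Gamma_{il}a_l+\Gamma_{i5}a_5^*$. This is an invertible affine function of $u$. Denote its zero by $(a_2^*,a_3^*,a_4^*)$. Lemma \ref{brouwer} gives solutions of (\ref{three}) that converge to this zero. Along them $c_5\to c_5^*:=\sum_{l=2}^5\Gamma_{5l}a_l^*$. We have $c_5^*>0$, because $a_5^*>0$ and
$$a_5^*c_5^*=\sum_{i,l=2}^5a_i^*\Gamma_{il}a_l^*>0 .$$

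Let $\mu_h=\mu_\theta$ for such a solution. By (\ref{defT}) and (\ref{three}), the witness of $(\mu_h,P_0)$ at bandwidth $h$ is $\eps^{10}g$ plus a constant. By (\ref{beta}) and invariance, it has the same value and zero gradient at all six atoms. By (\ref{betalimit}), $g\to c_5^*(Q_0-864)$ in $C^2$ on bounded sets. Lemma \ref{plane} then shows that the Hessians at the atoms are positive definite for large $h$. So $\mu_h$ is a trap, and the last assertion follows from Theorem \ref{effects}(a).

Finally, (\ref{convex}) with $\nu'=P_0$ gives $F_{P_0}(\mu_h)\leq\eps^{10}\int g\,d(\mu_h-P_0)=O(h^{-10})$, as stated in Section \ref{results}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
By scaling we take $h=1$. For $\eta\in(0,\infty]$, let $\mathcal O_\eta$ be the set of $P\in\PP(B)$ that have a trap $\mu$ with $F_P(\mu)<\eta$. It is open by Lemma \ref{open}.

Let $\mu_*$ have finite support in the interior of $B$. Such measures are dense in $\PP(B)$. The measures $\mu$ and $P$ of Proposition \ref{construct} are supported in $B$ for small $\eps$, and both converge to $\mu_*$. In particular $F_P(\mu)\to0$. Hence every $\mathcal O_\eta$ is dense, and the case $\eta=\infty$ is the first assertion.

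By Baire's theorem, $\bigcap_{m\geq1}\mathcal O_{1/m}$ is a dense $G_\delta$ set. Each of its elements has traps with arbitrarily small positive values, and so has infinitely many.
\end{proof}

\begin{proof}[Proof of Corollary \ref{bad}]
Fix $h$ and $\mu_h$ as in Theorem \ref{nine}, and let $f$ be the witness of $(\mu_h,P_0)$. It vanishes at the atoms of $\mu_h$. In dimension $2m$ take $P=P_0^{\otimes m}$ and $\mu=\mu_h^{\otimes m}$. All densities factorize, so
$$1-f_\mu(x^{(1)},\ldots,x^{(m)})=\prod_{l=1}^m\big(1-f(x^{(l)})\big).$$
At an atom of $\mu$, the value and gradient of $f_\mu$ are zero, and its Hessian is block diagonal with blocks $\nabla^2f(x^{(l)})\succ0$. Thus $\mu$ is a trap. We have $F_P(\mu)=mF_{P_0}(\mu_h)\to\infty$. Also, the total variation distance between the $m$-fold products of two distinct distributions tends to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{line}]
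Take $h=1$. Let $Z(u)$ be the number of real zeros of a smooth function $u$, counted with multiplicity. Since $u'-cu=e^{cx}(e^{-cx}u)'$, Rolle's theorem gives the following rule: if $q$ is a polynomial with only real roots and $q(d/dx)u$ has no zero, then $Z(u)\leq\deg q$. In particular, a nonzero linear combination of $m$ real exponentials has at most $m-1$ zeros.

Let $\nu\neq P$ have $n$ distinct atoms $\xi_1,\ldots,\xi_n$, at which $f_\nu$ has the same value and zero derivative. The common value is zero because $\int f_\nu\,d\nu=0$. Hence $Z(f_\nu)\geq2n$. Consider the nonzero function
$$V(t)=\frac{p_P(t)-p_\nu(t)}{\varphi(t)}=\int e^{ty-y^2/2}\,d(P-\nu)(y).$$
We claim that $Z(V)\leq2n$. If $P$ is concentrated on the atoms of $\nu$, then $Z(V)\leq n-1$. Otherwise take $q(y)=\prod_i(y-\xi_i)^2$. Then $q(d/dt)V(t)=\int q(y)e^{ty-y^2/2}dP(y)>0$, and the rule proves the claim.

Next, we have
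$$-e^{x^2/2}f_\nu(x)=\int e^{xt}\,V(t)\,\frac{\varphi(t)^2}{p_\nu(t)}\,dt .$$
Let $q$ now be the monic polynomial whose roots are simple and are exactly the points where $V$ changes sign. Then $qV$ has constant sign. Applying $q(d/dx)$ to the integral multiplies the integrand by $q(t)$, and so gives a function without zeros. Therefore
\begin{equation}\label{count}
2n\leq Z(f_\nu)\leq Z(V)\leq2n .
\end{equation}
It follows that $f_\nu$ has a zero of order exactly two at each $\xi_i$ and no other zero, so it has constant sign. Since $\int f_\nu\,dP=1-\int p_P^2/p_\nu<0$, we conclude that
\begin{equation}\label{sign}
f_\nu(x)<0\ \hbox{ for } x\notin\{\xi_1,\ldots,\xi_n\},\qquad f_\nu''(\xi_i)<0\ \hbox{ for all } i .
\end{equation}
In particular there is no trap.

Now let $P$ have $K\leq N$ atoms, and suppose that a local minimizer of (\ref{problem}) represents $\nu\neq P$. By the first order conditions for the components of positive weight, the preceding argument applies to $\nu$. Here $V$ is a combination of at most $n+K$ exponentials. So (\ref{count}) gives $2n\leq n+K-1$, that is, $n<K\leq N$. Hence some component has weight zero, or two components of positive weight have the same location.

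In the first case we move that component by an arbitrarily small amount to a point $x$ that is not an atom. This leaves the objective unchanged. Replacing $\nu$ by $(1-s)\nu+s\delta_x$ with small $s>0$ then decreases it, by (\ref{sign}) and Lemma \ref{basic}(a).

In the second case let the two weights be $w,w'$ and the common location be $\xi$. Move the components to $\xi+w's$ and $\xi-ws$. The derivative of the mixture density in $s$ vanishes at $s=0$. So the objective has first derivative zero and second derivative $ww'(w+w')f_\nu''(\xi)<0$ there. Both cases contradict local minimality.
\end{proof}

\section{Conclusion and Discussion}

For Gaussian location mixtures on the line, learned weights and $N\geq K$ components make every local optimum of the population likelihood global. From dimension two on, no amount of overparameterization achieves this for all targets, either for the likelihood or for MMD with the kernels (\ref{assumpG}). The failure occurs on an open and dense set of targets. Its source is algebraic: in two or more variables, a polynomial can have local minima of equal depth on a set where no nonzero nonnegative polynomial of at most the same degree vanishes.

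Our theorems do not say that a standard random initialization is likely to reach a trap, and it would be interesting to estimate this probability as a function of $N$. They also concern local moves only. An algorithm that inserts a new component at a global minimizer of the witness leaves a trap at once. Our construction uses components that are close together relative to $h$, so it is consistent with the positive results for well separated targets. We do not know how large the value of a trap can be in a fixed dimension, or how few atoms its target can have.

Finally, the common variance is fixed in our model. If each component has its own variance parameter $s$, the likelihood witness satisfies the heat equation $\partial_sf=\frac12\Delta f$. Stationarity in $s$ then forces $\Delta f=0$ at every atom, which excludes a positive definite Hessian. Whether learned variances together with a large $N$ remove all spurious local minima remains open.

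\begin{table}[ht]
\caption{Notation}
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
symbol & meaning & section\\ \hline
$P$, $K$ & target and its number of atoms & 1\\ \hline
$N$, $h$ & number of fitted components, bandwidth & 1\\ \hline
$p_\nu$ & Gaussian mixture with mixing measure $\nu$ & 1\\ \hline
$F_P$ & likelihood or MMD objective & 1\\ \hline
$k_\nu$, $f_\nu$ & kernel and witness function & \ref{results}\\ \hline
$\triangle_r$, $P_0$, $\mu_0$ & measures of the planar example & \ref{results}\\ \hline
$\Pi_5$, $e_i$ & polynomials of degree at most five, invariant basis & \ref{difficulties}\\ \hline
$(A,Q)$ & admissible pair & \ref{difficulties}\\ \hline
$a$, $T$, $R_j$ & rescaled moments, Taylor polynomials, remainders & \ref{estimates}\\ \hline
$\Gamma$ & limiting map from moments to Taylor polynomials & \ref{estimates}\\ \hline
\end{tabular}
\end{center}
\end{table}

\end{document}
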